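# Optimal Low-Degree and Stable Algorithms for Gaussian Polynomial Optimization over Unit Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a Gaussian multihomogeneous polynomial of fixed order $d\ge3$ over a product of unit spheres, letting the dimensions tend to infinity proportionally before any other limit is taken. For every fixed $D$ we give an exact formula for the best value attainable by a polynomial algorithm of degree $D$. This value falls short of the known algorithmic threshold by $(K+o(1))/\log^2D$ as $D\to\infty$, with an explicit constant $K$. The same expansion holds for the best of all algorithms whose sensitivity to random perturbations is at most $D$. The shifted power method with fixed, sufficiently large shifts attains this trade-off up to a constant factor: after $k$ sweeps its gap is of order $k^{-2/3}$, and the logarithm of its sensitivity is of order $k^{1/3}$.

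**Keywords:** shifted power method, polynomial optimization, random tensor, low-degree algorithm, stability

**AMS subject classification:** 15A69, 65K10, 90C26, 60G15, 68Q87

## 1. Introduction

Best rank-one approximation and the computation of extreme tensor eigenvalues are instances of the problem

$$\max\ f(x)=\mathcal A x_1^{d_1}\cdots x_s^{d_s}\qquad\text{s.t.}\quad \|x_i\|=1,\ x_i\in\mathbb R^{n_i},\ i=1,\dots,s,\tag{1.1}$$

where $\mathcal A$ is a partially symmetric tensor of order $d=d_1+\dots+d_s$. Standard solvers are the higher-order power method (De Lathauwer et al. 2000) and its shifted version (Kolda and Mayo 2011). Wang (2015) extended the shifted method to (1.1), studied its convergence to KKT points, and left its efficiency and its comparison with other methods open. Work on convergence of the whole sequence and on local rates (Uschmajew 2015, Hu and Li 2018) does not say how good the computed value is.

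We compare the method with all equally stable algorithms on random input. Fix $d_1,\dots,d_s$ with $d\ge3$. Let $n=\sum n_i\to\infty$ with $n_i/n\to\gamma_i>0$. Let $\mathcal A=G/\sqrt n$, where $G$ is a standard Gaussian element of the space of partially symmetric tensors.

An *algorithm* is a sequence of measurable maps $G\mapsto x(G)$ into the product of the unit balls, with no restriction on running time. Its *value* is $\limsup_n\mathbb Ef(x(G))$. It has *degree* $D$ if each $x_i(G)$ is a scalar multiple of a vector of polynomials of degree at most $D$. The scalar may depend on $G$, so normalization is allowed. Its *sensitivity* is

$$S=\sup_{\sigma>0}\ \limsup_{n\to\infty}\ \frac1{2\sigma}\,\mathbb E\big\|x(G)-x\big(e^{-\sigma}G+\sqrt{1-e^{-2\sigma}}\,G'\big)\big\|^2,$$

where $G'$ is an independent copy of $G$. Thus $\sqrt S$ is a condition number for random perturbations of the data. An algorithm that is $L$-Lipschitz in $\mathcal A$ for the Frobenius norm has $S\le L^2$, since its Jacobian has rank at most $n$.

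Put $a_i=\sqrt{\gamma_i/d_i}$ and

$$\Psi(t)=\sum_{i=1}^sd_i\sqrt{t^2+a_i^2}-(d-2)t .$$

Let $\theta>0$ be the minimizer of $\Psi$, and define

$$\Lambda=\Psi(\theta),\qquad K=\frac{9\pi^2}4\,\theta^2\,\Psi''(\theta).\tag{1.2}$$

For one sphere, $\Lambda=2\sqrt{(d-1)/d}$ and $K=\frac{9\pi^2}4(1-2/d)^2\Lambda$.

The number $\Lambda$ is the algorithmic threshold of the pure spherical spin glass. Lipschitz algorithms cannot exceed it (Huang and Sellke 2023a, 2025), and specially designed algorithms approach it (Subag 2021, Huang and Sellke 2023b). Low-degree algorithms for this problem were studied by Gamarnik et al. (2020), and Sellke (2025) showed that on one sphere constant degree cannot exceed $\Lambda$. These results do not determine what is attainable at a given degree or a given level of stability.

For natural dynamics, Sellke (2023) proved that Langevin dynamics reaches $\Lambda$ in the low-temperature limit, and noted that the argument does not cover gradient flow. Folena and Zamponi (2023) conjectured from numerical evidence that gradient flow on a cubic form has gap of order $t^{-2/3}$.

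Our contributions are the following. In all of them $n\to\infty$ first.

1. We find the optimal value at every degree $D$. It is the maximum of an explicit function of $s$ probability vectors on $\{0,\dots,D\}$ (Theorem 3.1).
2. We show that the optimal value at degree $D$, and also at sensitivity at most $D$, is
$$\Lambda-\frac{K+o(1)}{\log^2D}\qquad(D\to\infty).$$
Hence the least degree or sensitivity that gives value $\Lambda-\delta$ is $\exp\big((1+o(1))\sqrt{K/\delta}\big)$ (Theorem 3.2).
3. We show that the shifted power method, with fixed shifts $\alpha_i\ge(d_i-1)\Lambda$ and a start independent of $\mathcal A$, has the smallest gap possible at its sensitivity, up to a constant factor (Theorem 4.1). This includes rank-one alternating least squares.

Several ideas come from earlier work. Lemma 2.1 is a vector-valued relative of the decomposition of Gaussian polynomials by De and Servedio (2014). Our optimal algorithms are tree polynomials, as in Montanari and Wein (2022) and Jones and Pesenti (2024). The overlap curves in Lemma 3.1 are those of the variational principle of Huang and Sellke (2023a). Lemma 4.1 is a discrete form of the equations studied by Cugliandolo and Kurchan (1993). The form of $K$ resembles the correction to front velocities found by Brunet and Derrida (1997), which we do not use.

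Section 2 develops the required Gaussian calculus. Section 3 determines the optimal values, and Section 4 treats the shifted power method.

## 2. Preliminaries and Notations

Positive constants $c,C$ may change from line to line. They may depend on the $d_i$, the $\gamma_i$, the shifts, and parameters fixed within a proof.

The tensor has $d$ slots, of which $d_i$ belong to block $i$. We also index block quantities by slots $m$, so that $\sum_ma_m=\sum_id_ia_i$. Put $d_{il}=d_l-\mathbf 1_{i=l}$ and

$$p_m=\frac12\Big(1-\frac\theta{\sqrt{\theta^2+a_m^2}}\Big)\in(0,\tfrac12),\qquad\kappa_m=\sqrt{\frac{1-p_m}{p_m}},\qquad\beta_m=\sum_{\substack{m'<m''\\ m',m''\ne m}}p_{m'}p_{m''}.$$

Substitution and $\Psi'(\theta)=0$ give

$$\sum_mp_m=1,\qquad a_m(\kappa_m-\kappa_m^{-1})=2\theta,\qquad\Lambda=2\theta+\sum_m\frac{a_m}{\kappa_m}=2\sum_ma_m\kappa_mp_m,\tag{2.1}$$

$$K=18\pi^2\sum_ma_m\kappa_mp_m(\tfrac12-p_m)^2=18\pi^2\sum_m\frac{a_m}{\kappa_m}(\tfrac12-p_m)\beta_m.\tag{2.2}$$

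For the last equality, note that $(a_m/\kappa_m)(\frac12-p_m)=\theta p_m$. Both sums therefore equal $3\theta\sum_{m<m'<m''}p_mp_{m'}p_{m''}$.

We use standard facts on Wiener chaos (Nualart 2006). A homogeneous Hermite polynomial of degree $q$ with values in a Euclidean space $V$ is $I_q(\mathsf k)$ for a kernel $\mathsf k\in V\otimes\mathrm{Sym}^q\mathcal T$, where $\mathcal T=\bigotimes_i\mathrm{Sym}^{d_i}\mathbb R^{n_i}$. The Wick product $\diamond$ symmetrizes the tensor product of kernels. An ordinary product is the Wick product plus terms in which $r\ge1$ pairs of $\mathcal T$-indices are contracted. By hypercontractivity, the $L^p$ norms ($2\le p<\infty$) of polynomials of bounded degree are comparable, uniformly in the dimensions.

Limits in $n$ are taken along a free ultrafilter. Since it is arbitrary, bounds and limits that do not depend on it hold in the ordinary sense. Let $\mathcal C_q$ be the Hilbert space of $L^2$-bounded sequences of homogeneous Hermite polynomials of degree $q$, modulo null sequences, with inner product $\lim\mathbb E\langle\cdot,\cdot\rangle$. The value spaces will be clear from the context.

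View a kernel as an operator $\mathsf k_r:\mathrm{Sym}^r\mathcal T\to V\otimes\mathrm{Sym}^{q-r}\mathcal T$. Call $w=I_q(\mathsf k)$ *flat* if $\lim\|\mathsf k_r\|_{\rm op}=0$ for $1\le r\le q$. Equivalently, $w$ is orthogonal to all $g\diamond v$ with $g\in\mathcal C_r$ scalar, $r\ge1$ and $v\in\mathcal C_{q-r}$. Finite sums of flat elements of different degrees are also called flat.

**Lemma 2.1.** *(a) If $w,w'$ are flat, then $\langle w(G),w'(G)\rangle$ converges in $L^2$ to the constant $\langle w,w'\rangle$.*

*(b) If $w$ is flat, then $w\otimes v=w\diamond v$ for every $v\in\mathcal C_{q'}$. If $v$ is flat too, so is the product.*

*(c) Finite sums of products $gw$, with $g\in\mathcal C_r$ scalar and $w\in\mathcal C_{q-r}$ flat, $0\le r\le q$, are dense in $\mathcal C_q$.*

*Proof.* Consider homogeneous elements with kernels $\mathsf k,\mathsf k'$.

(a) The Hermite components of the inner product come from the contractions $\mathsf k_{q-r}^*\mathsf k'_{q'-r}$. Unless $r=q=q'$, one factor has vanishing operator norm and the other has bounded Frobenius norm.

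(b) A contraction of $r\ge1$ indices has norm at most $\|\mathsf k_r\|_{\rm op}\|\mathsf k'\|\to0$. The $r$-th operator of the Wick product is an average of compressions of $\mathsf k_{r_1}\otimes\mathsf k'_{r_2}$ with $r_1+r_2=r$. This proves flatness.

(c) The space $\mathcal C_q$ is the orthogonal sum of its flat part and the closed span of the $g\diamond v$ with $\deg g\ge1$. Apply induction on $q$ to $v$, and use (b) to pass between Wick products and ordinary products. $\square$

Let $\mathcal H_i$ be the space of flat elements with values in $\mathbb R^{n_i}$, and let $\mathcal H=\prod_i\mathcal H_i$. Write $X=\bigotimes_lx_l^{\otimes d_l}$ and

$$X_i=\bigotimes_lx_l^{\otimes d_{il}}\in\mathcal T_i:=\bigotimes_l\mathrm{Sym}^{d_{il}}\mathbb R^{n_l}.$$

For $j\le n_i$, let $\iota_j:\mathcal T_i\to\mathcal T$ be the symmetrized product with the $j$-th coordinate vector. Then

$$\sum_j\iota_j\iota_j^*=I,\qquad\sum_j\iota_j^*\iota_j=\frac{n_i+d_i-1}{d_i}I.$$

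Let $\nabla^*T=\langle G,T\rangle-\operatorname{div}T$ be the Gaussian divergence. We use the mutually adjoint operators

$$(B_iW)_j=n^{-1/2}\nabla^*(\iota_jW),\qquad B_i^*v=n^{-1/2}\sum_j\iota_j^*\nabla v_j .$$

**Lemma 2.2.** *The map $B_i/a_i$ is an isometry from $\mathcal C_q$ into $\mathcal C_{q+1}$, and $B_i,B_i^*$ preserve flatness. For $x\in\mathcal H$, the variable $f(x(G))$ converges in $L^2$ to*

$$F(x)=\sum_id_i\langle x_i,B_iX_i\rangle .$$

*Proof.* We have $\mathbb E(\nabla^*T)^2=\mathbb E\|T\|^2+\mathbb E\operatorname{tr}[(\nabla T)^2]$. Also

$$\sum_j\big|\operatorname{tr}[(\iota_j\nabla W)^2]\big|\le\sum_j\|\nabla W\,\iota_j\|_F^2=\|\nabla W\|_F^2 .$$

So for $W$ of degree $q$, the ratio $\mathbb E\|B_iW\|^2/\mathbb E\|W\|^2$ is within $q/n$ of $(n_i+d_i-1)/(d_in)$, which tends to $a_i^2$.

For scalar $g$ we have $B_i(g\diamond W)=g\diamond B_iW$ exactly. By the Leibniz rule, $B_i^*(g\diamond v)-g\diamond B_i^*v$ is $n^{-1/2}$ times a polynomial whose kernel is a contraction of two bounded kernels, so it is null. The orthogonality criterion now shows that both operators preserve flatness.

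Finally, the Leibniz rule for $\operatorname{div}X$ gives, pointwise in $G$,

$$f(x)=n^{-1/2}\nabla^*X+\sum_id_i\langle B_i^*x_i,X_i\rangle .$$

The first term is null, and Lemma 2.1 applies to the others. $\square$

Let $\mathsf M$ act on $\mathcal C_q$ as multiplication by $q+1/(d-2)$. The offset makes $\mathsf M$ additive when $B_i$ is applied to a product of $d-1$ flat factors. Expanding in homogeneous components, the two lemmas give, for $x,y\in\mathcal H$ and $\sigma\ge0$,

$$\langle B_iX_i,e^{-\sigma\mathsf M}B_iY_i\rangle=a_i^2\prod_l\langle x_l,e^{-\sigma\mathsf M}y_l\rangle^{d_{il}}.\tag{2.3}$$

We also use the standard fact, proved by a net argument, that the spectral norm of $\mathcal A$ has moments bounded uniformly in $n$.

## 3. Degree and Sensitivity

Let $\mu=(\mu_1,\dots,\mu_s)$ be probability laws on $\{0,1,2,\dots\}$. Take independent variables $N_m$, one for each slot, each with the law of its block. Let $\nu_m$ be the law of $1+\sum_{m'\ne m}N_{m'}$, and put

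$$\Phi(\mu)=\sum_{m=1}^da_m\sum_{q\ge0}\sqrt{\mu_m(q)\nu_m(q)},\qquad|\mu|=\sum_{i=1}^s\sum_qq\,\mu_i(q).$$

**Theorem 3.1.** *(1) For every integer $D\ge0$, the largest value of an algorithm of degree $D$ is*

$$\max\{\Phi(\mu):\ \mu_1,\dots,\mu_s\text{ are supported on }\{0,\dots,D\}\}.$$

*For each such $\mu$, some algorithm of degree $D$ with values on the spheres has value $\Phi(\mu)$ and sensitivity $|\mu|$.*

*(2) Let $\psi$ be continuous, concave and increasing on $[0,\infty)$, with $\Phi(\mu)\le\psi(|\mu|)$ for all finitely supported $\mu$. Then every algorithm of finite sensitivity $S$ has value at most $\psi(S)$.*

*Proof.* For $x\in\mathcal H$ with $\|x_i\|=1$, let $\mu_i(q)$ be the squared norm of the degree-$q$ component $x_i^{(q)}$. By (2.3), the degree-$q$ component of $B_iX_i$ has squared norm $a_i^2\nu_i(q)$. The Cauchy–Schwarz inequality in each degree gives

$$|F(x)|\le\Phi(\mu).\tag{3.1}$$

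If $\|x_i\|\le1$, the same bound holds after the missing mass of $\mu_i$ is placed at $0$.

*Attainment.* The degree-$q$ component of $B_iX_i$ involves only components of $x$ of degree below $q$. We can therefore define $x_i^{(q)}$ recursively as its nonnegative multiple of norm $\sqrt{\mu_i(q)}$. If $\nu_i(q)=0$, take any flat element of this degree and norm. Such elements exist: constants serve for $q=0$, and the recursion applied to laws of full support supplies the others.

Then $F(x)=\Phi(\mu)$. By Lemma 2.1(a), normalizing $x_i(G)$ changes it by $o(1)$ in $L^2$. The sensitivity is $\sup_\sigma\sigma^{-1}\sum_{i,q}(1-e^{-\sigma q})\mu_i(q)=|\mu|$.

*Upper bounds.* Suppose that, with limiting probability at least $1-\varepsilon$, each output $x_i(G)$ is within $\varepsilon$ of a finite sum $\sum_bg_{ib}(G)w_{ib}(G)$. Here the $w_{ib}$ are orthonormal, homogeneous and flat, of degrees $q_{ib}$, and the $g_{ib}$ are measurable scalars.

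By Lemma 2.1(a), the Gram matrix of the $w_{ib}(G)$ tends to the identity. So we may project each coefficient vector $(g_{ib})_b$ onto the unit ball at a cost $O(\varepsilon)$. As a function of the coefficients, $f$ is a polynomial of fixed degree in finitely many variables. The convergence in Lemma 2.2 is therefore uniform over bounded coefficients. By (3.1) and the spectral norm bound,

$$\lim\mathbb Ef(x)\le\lim\mathbb E\,\Phi(\mu^G)+O(\sqrt\varepsilon).\tag{3.2}$$

Here $\mu_i^G$ is a random law supported on $\{0\}\cup\{q_{ib}\}$, and $|\mu^G|\le\sum_{i,b}q_{ib}g_{ib}(G)^2$.

For (1), write $x_i=t_i(G)P_i(G)$ with $\deg P_i\le D$ and $\mathbb E\|P_i\|^2=1$. The inequality of Carbery and Wright (2001) gives $\mathbb P(\|P_i\|^2\le\eta)\le C_D\eta^{1/(2D)}$ for $D\ge1$, uniformly in $n$. Hence $t_i$ is bounded in probability; this is trivial for $D=0$. Lemma 2.1(c), applied to $P_i$, gives the required approximation with all $q_{ib}\le D$. Let $\varepsilon\to0$ in (3.2).

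For (2), Mehler's formula gives, for all $\sigma>0$,

$$\sum_i\Big(\lim\mathbb E\|x_i\|^2-\sum_qe^{-\sigma q}\|x_i^{(q)}\|^2\Big)\le S\sigma .$$

Letting $\sigma\to0$ shows that no mass escapes to infinite degree and that $\sum_{i,q}q\|x_i^{(q)}\|^2\le S$. Truncate at a large degree and approximate each $x_i^{(q)}$ by $\sum_bg_{ibq}w_{ib}$, with $g_{ibq}\in\mathcal C_{q-q_{ib}}$. This sum has squared norm $\sum_b\|g_{ibq}\|^2$, and only $q_{ib}\le q$ occur in it. With $g_{ib}=\sum_qg_{ibq}$ and a close enough approximation, we get $\lim\mathbb E|\mu^G|\le S+\varepsilon$. Jensen's inequality and (3.2) finish the proof. $\square$

For example, on one sphere the best value at degree one is $(1-1/d)^{(d-1)/2}$. The next two lemmas evaluate the maximum for large $D$.

**Lemma 3.1.** *For finitely supported $\mu$ we have $\Phi(\mu)\le\Lambda$. As $D\to\infty$, uniformly over such $\mu$ with $|\mu|\le D$,*

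$$\Lambda-\Phi(\mu)\ge\frac{K-o(1)}{\log^2D}.$$

*Proof.* Put $M_m=N_m+1/(d-2)$. After this shift, $\mu_m$ and $\nu_m$ are the laws of $M_m$ and $\sum_{m'\ne m}M_{m'}$. Define

$$u_m(\sigma)=\mathbb Ee^{-\sigma M_m},\quad U=\prod_mu_m,\quad v_m=\frac U{u_m},\quad w_m=\frac{\kappa_m\sqrt U}{u_m},\quad\hat p_m=\frac{(\log u_m)'}{(\log U)'}.$$

Then $U$ decreases from $1$ to $0$, $\sum_m\hat p_m=1$, and

$$w_m|u_m'|=\kappa_m\hat p_m\frac{|U'|}{\sqrt U},\qquad\frac{|v_m'|}{w_m}=\frac{1-\hat p_m}{\kappa_m}\frac{|U'|}{\sqrt U}.$$

By (2.1), $\sum_m\frac{a_m}2\int_0^\infty(w_m|u_m'|+|v_m'|/w_m)\,d\sigma=\Lambda$.

Write $\|y\|_\sigma^2=\sum_MMe^{-\sigma M}y(M)^2$, so that $\|\sqrt{\mu_m}\|_\sigma^2=|u_m'|$ and $\|\sqrt{\nu_m}\|_\sigma^2=|v_m'|$. Expanding the square gives the identity

$$\Gamma:=\Lambda-\Phi(\mu)=\sum_m\frac{a_m}2\int_0^\infty\frac{\|w_m(\sigma)\sqrt{\mu_m}-\sqrt{\nu_m}\|_\sigma^2}{w_m(\sigma)}\,d\sigma .\tag{3.3}$$

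In particular $\Gamma\ge0$. Put $L=\log D$. For the second claim we may assume $\Gamma\le K/L^2$.

*Step 1: the shape of $u_m$.* By the triangle inequality, the integrand in (3.3) is at least

$$\Big(\sqrt{\kappa_m\hat p_m}-\sqrt{(1-\hat p_m)/\kappa_m}\Big)^2\frac{|U'|}{\sqrt U}\ge c(\hat p_m-p_m)^2|U'|.$$

Fix $b>0$. By Cauchy–Schwarz, $\log u_m-p_m\log U$ has total variation $O(1/L)$ on $\{U\ge b\}$. It vanishes at $\sigma=0$.

*Step 2: slow variation.* Since $\|\cdot\|_\sigma\le\|\cdot\|_{\sigma/2}$,

$$(w_m(\sigma)-w_m(\tfrac\sigma2))^2|u_m'(\sigma)|\le2\|w_m(\sigma)\sqrt{\mu_m}-\sqrt{\nu_m}\|_\sigma^2+2\|w_m(\tfrac\sigma2)\sqrt{\mu_m}-\sqrt{\nu_m}\|_{\sigma/2}^2 .$$

On $\{U\ge b\}$ the $w_m$ are bounded above and below. There the same bound holds, up to a constant, with $1/w_m$ and $v_m'$ on the left. Now $|U'|\le|u_m'|+|v_m'|$, and $\prod_mw_m$ is a constant multiple of $U^{d/2-1}$. Since $d\ge3$, we obtain

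$$\int_{\{U\ge b\}}(U(\tfrac\sigma2)-U(\sigma))^2|U'(\sigma)|\,d\sigma\le C\Gamma .$$

An interval of ratio at most $2$ on which $U$ drops by $\tau$ contributes at least $\tau^3/3$ to this integral. This has two consequences on $\{U\ge b\}$. Every such drop is $o(1)$. By Hölder's inequality, a drop of fixed size requires an interval of logarithmic length at least $cL$.

*Step 3: one window.* Fix $0<b<b'<1$ and a small $\tau>0$. Let

$$W=\{M>0:b<U(1/M)\le b'\},\qquad I=\{\sigma:b-\tau\le U(\sigma)\le b'+\tau\}.$$

By Step 2, the logarithmic length $\ell$ of $W$ is at least $cL$. Fix a slot and drop its index. Steps 1 and 2 give $\mu\{M\le1/\sigma\}=u(\sigma)+o(1)$ on $I$, and so

$$\varrho:=\mu(W)=(b')^p-b^p+o(1).$$

Let $\xi_M$ be exponential with rate $M$, and let $\bar\xi_M$ be its nearest point in $I$. For $M\in W$, Step 2 gives $\mathbb P(\xi_M\notin I)\le e^{-cL}$. Define

$$\mathcal V(Z)=\sum_{M\in W}\mu(M)\operatorname{Var}Z(\bar\xi_M)=\iint_{I^2}Z'(\sigma)Z'(\sigma')\sum_{M\in W}\mu(M)\big(e^{-M\max(\sigma,\sigma')}-e^{-M(\sigma+\sigma')}\big)\,d\sigma\,d\sigma' .$$

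A variance is the least mean square distance to a constant. So the terms of (3.3) belonging to this slot and to $M\in W$ sum to at least

$$\frac{a\,\mathcal V(w)}{2\max_Iw}-o(L^{-2}).$$

The kernel of $\mathcal V$ is nonnegative, and it is uniformly $o(1)$ by Step 2. By Step 1, on $I$ we have $w=\kappa u^q+Z$, where $q=1/(2p)-1>0$ and $Z$ has total variation $O(1/L)$. Hence $\mathcal V(Z)=o(L^{-2})$.

Put $u_W(\sigma)=\sum_{M\in W}\mu(M)e^{-\sigma M}$ and $\lambda=\min_I\kappa qu^{q-1}$. Since $|u'|\ge|u_W'|$ and the kernel is nonnegative,

$$\sqrt{\mathcal V(w)}\ge\lambda\sqrt{\mathcal V(u_W)}-o(1/L).$$

In $\mathcal V(u_W)$ we may replace $\bar\xi_M$ by $\xi_M$ at a cost $O(e^{-cL})$. The second moments then sum to $\int u_W^2|du_W|=\varrho^3/3$, and $\mathbb Eu_W(\xi_M)=\sum_{M'\in W}\mu(M')M/(M+M')$. Symmetrizing in three variables gives

$$\mathcal V(u_W)+o(L^{-2})=\frac23\sum_{M,M',M''\in W}\frac{\mu(M)\mu(M')\mu(M'')\,MM'M''}{(M+M')(M'+M'')(M''+M)}=\frac23\operatorname{tr}T^3 .$$

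Here $T=\sum_{M\in W}\mu(M)\,\phi_M\otimes\phi_M$ is a positive operator on $L^2(0,\infty)$, with $\phi_M(\sigma)=\sqrt Me^{-\sigma M}$.

We have $\langle\phi_M,\phi_{M'}\rangle=\mathsf h(\log(M/M'))$, where $\mathsf h(y)=1/(2\cosh(y/2))$. The Fourier transform of $\mathsf h$ is $\pi/\cosh(\pi\omega)$, so $(\mathsf h*\mathsf h*\mathsf h)(0)=\pi^2/4$.

Let $P=\int\phi_M\otimes\phi_M\,dM/M$, integrated over $W$ enlarged by logarithmic length $\sqrt\ell$ on each side. Then

$$\operatorname{tr}P^3\le\frac{\pi^2}4(\ell+2\sqrt\ell),\qquad\operatorname{tr}TP^2\ge\Big(\frac{\pi^2}4-o(1)\Big)\varrho .$$

Hölder's inequality $\operatorname{tr}TP^2\le(\operatorname{tr}T^3)^{1/3}(\operatorname{tr}P^3)^{2/3}$ yields $\operatorname{tr}T^3\ge(\pi^2/4-o(1))\varrho^3/\ell^2$. So this slot and this window contribute to (3.3) at least

$$\frac{\pi^2}{12}\,\frac{a\lambda^2\varrho^3}{\ell^2\max_Iw}-o(L^{-2}).$$

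*Step 4: summation.* Fix $\varepsilon>0$ and let $[b,b']\subset[\varepsilon,1-\varepsilon]$. When $b'-b$ and $\tau$ are small and $L$ is large, the ratio of $\lambda^2\varrho^3/\max_Iw$ to

$$216\,\kappa p(\tfrac12-p)^2\big((b')^{1/6}-b^{1/6}\big)^3$$

is arbitrarily close to $1$. Sum over the slots and use (2.2). The window then contributes at least $(K-\varepsilon)((b')^{1/6}-b^{1/6})^3/\ell^2-o(L^{-2})$.

Partition $[\varepsilon,1-\varepsilon]$ into finitely many such intervals. Since $1-CD\sigma\le U(\sigma)\le e^{-\sigma}$, the lengths $\ell$ sum to at most $L+O(1)$. Hölder's inequality gives

$$\liminf L^2\Gamma\ge(K-\varepsilon)\big((1-\varepsilon)^{1/6}-\varepsilon^{1/6}\big)^3 .$$

Let $\varepsilon\to0$. $\square$

**Lemma 3.2.** *There are laws on $\{0,\dots,D\}$ with $\Lambda-\Phi(\mu)\le(K+o(1))/\log^2D$ as $D\to\infty$.*

*Proof.* In this proof $m,l,j$ denote slots. Fix $\varphi\in C^\infty[0,1]$ with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'>0$. Put

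$$L=\log D,\qquad U(z)=\varphi(z/L)^6,\qquad h=U'/U,\qquad g_l=(U^{p_l})'.$$

Then $h\asymp1/z$, $g_l'=O(g_l/z)$ and $g_l''=O(g_l/z^2)$. Define the laws by

$$\mathbb P(N_l<k)=U(\log k)^{p_l},\qquad1\le k\le D .$$

Fix $m$, and consider $k\le D-2$ with $z=\log k\ge L^{1/4}$. Below, replacing sums by integrals causes errors exponentially small in $z$, which are negligible. Counting the total according to its summands gives

$$k\,\nu_m(k+1)=\sum_{l\ne m}\mathbb E\big[(k-S_l)\,\mu_l(k-S_l)\big],\qquad S_l=\sum_{j\ne l,m}N_j.\tag{3.4}$$

Let $P_l=\sum_{j\ne l,m}p_j$. Condition on $N_j<k$ for all $j\ne l,m$, an event of probability $U(z)^{P_l}$. The variables $N_j/k$ are then independent, with densities $(1+o(1))p_jh(z)\,dt/t$ on $[z^{-3},1]$. Each lies in this interval with probability $O(\log z/z)$.

Put $Y=S_l/k$ and split according to how many of the variables lie in this interval. We use

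$$\int_0^1-\log(1-t)\frac{dt}t=\iint_{t,t'<1<t+t'}\frac{dt\,dt'}{tt'}=\frac{\pi^2}6 .$$

Up to the stated errors, only configurations with exactly two such variables contribute to the first of the following conditional estimates, and only those with exactly one contribute to the second:

$$\mathbb P(Y>1-z^{-3})=\frac{\pi^2}6h^2\sum_{\substack{j<j'\\ j,j'\ne l,m}}p_jp_{j'}+o(z^{-2}),$$

$$\mathbb E[\log(1-Y);\,Y\le1-z^{-3}]=-\frac{\pi^2}6P_lh+o(z^{-1}).$$

Likewise $\mathbb E[\log^2(1-Y);\,Y\le1-z^{-3}]=o(1)$. On $\{Y\le1-z^{-3}\}$, the integrand in (3.4) equals, up to a negligible error,

$$g_l(z+\log(1-Y))=g_l(z)+g_l'(z)\log(1-Y)+O\big(g_l(z)z^{-2}\log^2(1-Y)\big).$$

Elsewhere it is nonnegative. Summing over $l$ gives

$$k\,\nu_m(k+1)\ge(U^{1-p_m})'\,(1-o(z^{-2}))-J_m',\qquad J_m=\frac{\pi^2}6\beta_mh^2U^{1-p_m}.$$

Also $k\mu_m(k+1)=g_m(z)(1+O(1/k))$. Take square roots and sum over $k$. Since $\sqrt{U(L^{1/4})}=O(L^{-9/4})$ and $\int_0^Lz^{-2}h\sqrt U\,dz=O(L^{-2})$, we get

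$$\sum_q\sqrt{\mu_m(q)\nu_m(q)}\ge2\kappa_mp_m-\frac1{2\kappa_m}\int_{L^{1/4}}^LJ_m'\,U^{p_m-1/2}\,dz-o(L^{-2}).$$

Integrate by parts and use $\int_0^Lh^3\sqrt U\,dz=216L^{-2}\int_0^1(\varphi')^3$. By (2.1) and (2.2),

$$L^2(\Lambda-\Phi(\mu))\le K\int_0^1(\varphi')^3+C_0\,\varphi'(1)^2+o(1),$$

where $C_0$ does not depend on $\varphi$. We can make $\varphi'(1)$ arbitrarily small while keeping the integral arbitrarily close to $1$. $\square$

**Theorem 3.2.** *As $D\to\infty$, the supremum of the values of algorithms of degree $D$ and the supremum of the values of algorithms of sensitivity at most $D$ are both*

$$\Lambda-\frac{K+o(1)}{\log^2D}.$$

*Moreover, every algorithm of finite sensitivity $S$ has value at most $\Lambda-c/\log^2(2+S)$.*

*Proof.* Replacing $D$ by $sD$ or by $\lfloor D/s\rfloor$ does not change the expansion. So both lower bounds follow from Theorem 3.1(1) and Lemma 3.2, and the upper bound for degree follows from Lemma 3.1.

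For $0<\varepsilon<K$ and $t_0$ large, Lemma 3.1 shows that the concave function $\psi(t)=\Lambda-(K-\varepsilon)/\log^2(t+t_0)$ satisfies the hypothesis of Theorem 3.1(2). This gives the remaining claims. $\square$

## 4. Algorithm and Convergence

We now consider the iteration of Wang (2015), with shifts that do not depend on $n$. If all $d_i=1$, one may take $\alpha_i=0$, which gives rank-one alternating least squares.

**Algorithm 4.1.**

**Input:** the tensor $\mathcal A$, fixed shifts $\alpha_i\ge(d_i-1)\Lambda$, and unit vectors $x_i^0=e_i$ that do not depend on $\mathcal A$.

**Iterative step:** for $t=0,1,2,\dots$, let $i=i(t)=1+(t\bmod s)$. Keep the other blocks fixed and set

$$x_i^{t+1}=\frac{\mathcal AX_i^t+\alpha_ix_i^t}{\|\mathcal AX_i^t+\alpha_ix_i^t\|}.$$

If the denominator vanishes, keep $x_i^t$.

**Output:** $x^{sk}$, the point reached after $k$ sweeps.

Put $b_{il}=d_{il}a_l^2$. The first lemma shows that the limiting iteration has nonnegative coefficients.

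**Lemma 4.1.** *For each fixed $t$, the iterate agrees up to $o(1)$ in $L^2$ with an element of $\mathcal H$, also denoted by $x^t$, of the form*

$$x_i^t=\rho_i(t)e_i+\sum_{0\le u<t}R_i(t,u)\,B_iX_i^u,\qquad\rho_i,R_i\ge0.\tag{4.1}$$

*The overlaps $C_i(t,u)=\langle x_i^t,x_i^u\rangle$ lie in $[0,1]$. For $i=i(t)$, the denominator tends to a number $r_t\ge a_i$, and*

$$r_tR_i(t+1,u)=\mathbf 1_{u=t}+\alpha_iR_i(t,u)+\sum_lb_{il}\sum_{v<t}c_{il}(t,v)R_l(t,v)R_i(v,u),\tag{4.2}$$

*where $c_{il}=\prod_jC_j^{\,d_{ij}-\mathbf 1_{j=l}}$ and terms with $b_{il}=0$ are omitted. With $\delta_t=\Lambda-F(x^t)\ge0$,*

$$\delta_t-\delta_{t+1}\ge c\|x^{t+1}-x^t\|^2,\qquad\alpha_i+\Lambda-\delta_t\le r_t\le\alpha_i+\Lambda-\delta_{t+1}.\tag{4.3}$$

*Proof.* We use induction on $t$, with $R_i(t,u)=0$ for $u\ge t$. By definition,

$$(\mathcal AX_i^t)_j=(B_iX_i^t)_j+n^{-1/2}\operatorname{div}(\iota_jX_i^t).$$

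When the derivative falls on one of the $d_{il}$ factors $x_l^t$, the last term is the contraction of $B_l^*x_l^t$ with the other $d-2$ factors. By Lemma 2.2, $B_l^*x_l^t=a_l^2\sum_vR_l(t,v)X_l^v$. Lemma 2.1(a) therefore gives

$$\mathcal AX_i^t=B_iX_i^t+\sum_lb_{il}\sum_vc_{il}(t,v)R_l(t,v)\,x_i^v .$$

By (2.3), the vectors $e_i$ and $B_iX_i^u$, $u\le t$, have nonnegative inner products. So $r_t\ge a_i$, and (4.1), (4.2) and the bounds on the overlaps follow at time $t+1$. The approximation of the true iterate persists, because $r_t>0$ and the spectral norm of $\mathcal A$ is bounded in probability.

By (3.1) and Lemma 3.1, $|F|\le\Lambda$ on the product of the unit balls of the $\mathcal H_i$. By Banach's theorem (1938), a symmetric multilinear form on a real inner product space has the same norm as its diagonal polynomial. So the Hessian of $F$ in block $i$ has norm at most $d_i(d_i-1)\Lambda$ there, and $F+\frac12d_i\alpha_i\|x_i\|^2$ is convex in $x_i$. Its gradient at $x^t$ is $d_ir_tx_i^{t+1}$. Hence

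$$\delta_t-\delta_{t+1}\ge\tfrac12d_ir_t\|x^{t+1}-x^t\|^2=d_i\big(r_t-\alpha_i-F(x^t)\big)\ge0,$$

which gives (4.3). $\square$

These recursions and (2.3) determine all the limits, so they do not depend on the ultrafilter.

We next solve (4.2) by a branching process. Put $\chi_i=1/(a_i\kappa_i)$. By (2.1),

$$\chi_i^{-1}+\sum_lb_{il}\chi_l=\Lambda .$$

We may thus let a vertex of type $i$ have no child, one child of type $i$, or an ordered pair of children of types $(l,i)$, with respective probabilities

$$\frac{\chi_i^{-1}}{\alpha_i+\Lambda},\qquad\frac{\alpha_i}{\alpha_i+\Lambda},\qquad\frac{b_{il}\chi_l}{\alpha_i+\Lambda}.$$

Let $Z_i$ be the size of the tree with a root of type $i$.

**Lemma 4.2.** *We have $\mathbb P(Z_i>k)\le Ck^{-1/2}$. There are $c_1,C_1>0$ such that, for large $\ell$, the total size of $\ell$ independent trees with any root types lies in $[c_1\ell^2,C_1\ell^2]$ with probability at least $3/4$.*

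*Proof.* For $0<z\le1$, let $y_i=\chi_i\mathbb Ee^{-zZ_i}\ge c$ and $\epsilon_i=\chi_i-y_i\ge0$. Conditioning on the root gives

$$\frac{\epsilon_i}{\chi_i^2}+\frac{\epsilon_i^2}{\chi_i^2y_i}-\sum_lb_{il}\epsilon_l=(e^z-1)(\alpha_i+\Lambda).$$

Multiply by $d_ip_i$ and sum. The linear terms cancel, because $\sum_id_ip_ib_{il}=d_lp_l/\chi_l^2$. So $\max_i\epsilon_i\asymp\sqrt z$. The same equations give $\epsilon_i\ge c\epsilon_l$ for $l\ne i$. Hence $1-\mathbb Ee^{-zZ_i}\asymp\sqrt z$ for every $i$.

Markov's inequality with $z=1/k$ gives the first claim. For the total size $Z$ of $\ell$ trees, we have $\mathbb Ee^{-zZ}\le e^{-c\ell\sqrt z}$ and $1-\mathbb Ee^{-zZ}\le C\ell\sqrt z$. Take $z=1/(c_1\ell^2)$ in the first bound and $z=1/(C_1\ell^2)$ in the second. $\square$

Explore the tree depth first, with a clock that starts at $t$. A vertex of type $j$ moves the clock back to the latest strictly earlier integer $t'$ with $i(t')=j$. This is a move of between $1$ and $s$ units. The vertex receives the factor $(\alpha_j+\Lambda)/r_{t'}\ge1$. If it has children $(l,j)$, and the clock shows $v$ when its first subtree has been explored, it also receives the factor $c_{jl}(t',v)\le1$.

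Let $\mathsf W$ be the product of all factors, with $\mathsf W=0$ if the clock becomes negative. Conditioning on the root reproduces (4.2), so

$$R_i(t,u)=\chi_i\,\mathbb E[\mathsf W;\ \text{the clock ends at }u].\tag{4.4}$$

**Lemma 4.3.** *For $t\ge1$ we have $\delta_t\le Ct^{-2/3}$.*

*Proof.* Let $\ell$ be a large integer, $T=\lceil sC_1\ell^2\rceil\le t$ and $I=[t-T,t]$. We claim that, for a small constant $\eta>0$,

$$H:=\sum_{t-T\le u<t}\|x^{u+1}-x^u\|^2\le\eta\ell^{-3}\quad\Longrightarrow\quad\delta_t\le C_2\ell^{-2}.\tag{4.5}$$

Assume the hypothesis. For $u,v\in I$, Cauchy–Schwarz gives

$$\|x^u-x^v\|^2\le|u-v|H\le C\eta/\ell,\qquad c_{jl}(u,v)\ge e^{-C|u-v|H}.\tag{4.6}$$

Explore in succession $\ell$ independent trees with root types $i_0,\dots,i_{\ell-1}$, using one clock that starts at $t$. At most $T$ vertices have their time $t'$ in $I$. Given the exploration so far, the first subtree of a vertex with two children is a fresh tree. By Lemma 4.2 its duration $t'-v$ satisfies $\mathbb E\min(t'-v,T)\le C\sqrt T$. So the sum of $CH\min(t'-v,T)$ over these vertices has expectation at most $CHT^{3/2}\le C\eta$.

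For small $\eta$, with probability at least $1/2$ this sum is at most $1$ and the total size lies in $[c_1\ell^2,C_1\ell^2]$. On that event the clock stays in $I$, and the factors $c_{jl}$ have product at least $e^{-1}$. By (4.3), each vertex also contributes a factor of at least $e^{c\delta_t}$. Thus (4.4) gives

$$\sum_{u_1,\dots,u_\ell\in I}R_{i_0}(t,u_1)R_{i_1}(u_1,u_2)\cdots R_{i_{\ell-1}}(u_{\ell-1},u_\ell)\ge c\,e^{c\delta_t\ell^2}\prod_{k<\ell}\chi_{i_k}.\tag{4.7}$$

To bound these sums from above, let $C_i^\sigma(u,v)=\langle x_i^u,e^{-\sigma\mathsf M}x_i^v\rangle$. By (4.1) and (2.3),

$$C_i^\sigma(u,v)=e^{-\sigma/(d-2)}\rho_i(u)\rho_i(v)+a_i^2\sum_{u',v'}R_i(u,u')R_i(v,v')\prod_lC_l^\sigma(u',v')^{d_{il}}.\tag{4.8}$$

By induction, $0\le C_i^\sigma\le C_i$. Put $Y_i=C_i-C_i^\sigma$. By continuity we can choose $\sigma$ with $\max_iY_i(t,t)=1/\ell$. Let the maximum occur at $i=j$.

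The kernel $Y_i$ comes from the positive contraction $I-e^{-\sigma\mathsf M}$. For small $\eta$, (4.6) therefore shows that on $I\times I$

$$Y_i\le2/\ell,\qquad Y_j\ge1/(2\ell),\qquad C_i^\sigma\ge1-C/\ell .$$

Subtract (4.8) from the same equation with $\sigma=0$, and discard nonnegative terms. For $u,v\in I$ this gives

$$Y_i(u,v)\ge\Big(1-\frac C\ell\Big)a_i^2\sum_ld_{il}\sum_{u',v'\in I}R_i(u,u')R_i(v,v')\,Y_l(u',v').$$

Iterate $\ell$ times and use (4.7). With $Q_{il}=a_i^2\chi_i^2d_{il}=d_{il}/\kappa_i^2$, we obtain

$$\frac1\ell\ge Y_i(t,t)\ge\frac c\ell\,(Q^\ell)_{ij}\,e^{c\delta_t\ell^2}.$$

The positive vector $(d_i(1-p_i))_i$ is a left eigenvector of $Q$ with eigenvalue $1$. Summing against it gives $e^{c\delta_t\ell^2}\le C$, which proves (4.5).

By (4.3) and (4.5), every window of $T$ steps that ends with $\delta_t>C_2\ell^{-2}$ lowers the gap by at least $c\ell^{-3}$. In particular, the gap falls below $C_2\ell^{-2}$ in finite time. Passing from $4C_2\ell^{-2}$ to $C_2\ell^{-2}$ takes $O(\ell)$ windows, that is, $O(\ell^3)$ steps. Summing over dyadic $\ell$ proves the lemma. $\square$

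**Theorem 4.1.** *Fix shifts $\alpha_i\ge(d_i-1)\Lambda$. For each $k\ge1$, the objective value of Algorithm 4.1 after $k$ sweeps converges in probability and in mean, as $n\to\infty$, to a number $\lambda_k$. Let $S_k$ be the sensitivity of this output. Then*

$$ck^{-2/3}\le\Lambda-\lambda_k\le Ck^{-2/3},\qquad ck^{1/3}\le\log(2+S_k)\le Ck^{1/3}.$$

*Every algorithm of sensitivity at most $S_k$ has value at most $\Lambda-c(\Lambda-\lambda_k)$. The constants do not depend on $k$.*

*Proof.* Lemmas 2.2 and 4.1 give the convergence, with $\lambda_k=F(x^{sk})$. Lemma 4.3 gives the upper bound on the gap.

Put $\omega(t)=\prod_{u<t}(\alpha_{i(u)}+\Lambda)/r_u$. By (4.3) and $r_u\ge\min_ia_i$,

$$\log\omega(t)\le C\sum_{u<t}\delta_u\le Ct^{1/3}.$$

In (4.4) distinct vertices have distinct times in $[u,t)$, so $\mathsf W\le\omega(t)/\omega(u)$. Therefore $\sum_uR_i(t,u)\omega(u)\le\chi_i\omega(t)$.

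Let $\zeta_i(t)=\langle x_i^t,\mathsf Mx_i^t\rangle^{1/2}$. Differentiate (2.3) at $\sigma=0$ and apply the triangle inequality to (4.1). Since $\rho_i\le1$, this gives

$$\zeta_i(t)\le1+a_i\sum_{u<t}R_i(t,u)\Big(\sum_ld_{il}\,\zeta_l(u)^2\Big)^{1/2}.$$

Now $\sum_ld_{il}p_l=1-p_i$ and $a_i\chi_i\sqrt{1-p_i}=\sqrt{p_i}$. Induction yields

$$\zeta_i(t)\le(t+1)\,\omega(t)\sqrt{p_i/\min_lp_l}.$$

The output is $o(1)$-close in $L^2$ to a polynomial of bounded degree. As in Theorem 3.1, its sensitivity is thus the sum over blocks of the mean Hermite degree. Hence $S_k\le\sum_i\zeta_i(sk)^2\le e^{Ck^{1/3}}$.

Finally, Theorem 3.2 gives $\Lambda-\lambda_k\ge c/\log^2(2+S_k)$. Together with the two upper bounds, this proves both lower bounds. The same theorem gives a gap of at least $ck^{-2/3}$ for every algorithm of sensitivity at most $S_k$. $\square$

## 5. Conclusion

For Gaussian instances of (1.1) with $d\ge3$, we have found the optimal value at every fixed degree and the sharp asymptotic trade-off between accuracy and sensitivity. Coming within $\delta$ of the threshold requires a condition number exponential in $\delta^{-1/2}$. The shifted power method with fixed admissible shifts meets this requirement up to a constant factor in the exponent.

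The dimension tends to infinity first throughout. We have not treated degrees or iteration counts that grow with $n$ at a prescribed rate, and we have not determined the constant that replaces $K$ for the shifted power method.
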